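# What Vanishing Anchors Leave Behind: Equilibrium Selection by Two-Timescale Anchored Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanishing Tikhonov anchors are expected to select the equilibrium of least norm. We show that timescale separation changes this rule, and we determine the new rule for vanishingly-anchored two-timescale extragradient (VATT-EG). Near a nondegenerate manifold of calm local minimax points of a nonconvex-nonconcave game, the minimizer still locally minimizes $\|x\|^2$. The maximizer instead locally minimizes
$$\|y\|^2+\kappa\,x^\top S(x,y)^\dagger x,$$
where $S$ is the generalized Schur complement and $\kappa$ depends only on the schedule. The recommended schedule is exactly critical, with $0<\kappa<\infty$. For the discrete iteration, we prove that nondegenerate solutions of this nested problem attract, its strict saddles are avoided almost surely, and noncritical equilibria attract nothing. For smooth convex-concave games and slowly vanishing anchors, we obtain sharp conditions without any nondegeneracy. Least-norm convergence holds in every game if and only if the timescale ratio is bounded. An explicit series decides whether the least-norm solution is always an accumulation point. When that series converges, there is a two-dimensional game with saddle points in which every run diverges to infinity.

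## 1 Introduction

Consider a smooth zero-sum game
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y).$$
The VATT-EG method (Anonymous, cited below as [V]) slows the minimizer by a growing factor $\tau_k$. It also pulls the two players toward the origin with vanishing strengths $\gamma_k$ and $\beta_k$. These anchors are meant to damp neutral modes, along which the unanchored update has eigenvalue one.

Such modes occur whenever the equilibria form a continuum, as with a redundant adversary or nonunique Lagrange multipliers. Damping them means choosing among the equilibria. For a monotone game on one timescale, the choice is the point of least norm (Browder, 1967). We ask:

*Which equilibrium do vanishing anchors choose once the timescales separate?*

**Our answer.** The maximizer trades its own norm against the curvature faced by the minimizer, at the rate
$$\kappa=\lim_{k\to\infty}\tau_k^2\gamma_k^2/\beta_k .$$
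If $\kappa=0$, only the norm matters. If $\kappa=\infty$, the maximizer's own anchor drops out. The schedule recommended in [V, Appendix H] is
$$\eta_k=\eta_0(k+1)^{-1/2},\qquad \tau_k=\tau_0\eta_k^{-1/2},\qquad \gamma_k=\beta_k=\alpha_0\eta_k, \tag{1}$$
and it gives $\kappa=\alpha_0\tau_0^2$. Two tuning constants therefore affect the limit itself.

**Why does a second force appear?** The factor $1/\tau_k$ weakens the minimizer's gradient but not its anchor. Its effective regularization is thus $\lambda_k=\tau_k\gamma_k$, which holds $x$ off equilibrium by about $-\lambda_kS^\dagger x$. This displacement breaks the tie among the maximizer's best responses at order $\lambda_k^2$. Under (1), $\lambda_k^2$ and $\beta_k$ have the same order.

### Contributions

- **Selection law.** We identify the flow that VATT-EG follows along a manifold of local minimax points, and prove attraction and almost-sure selection (Theorem 5.3).
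- **Sharp convex-concave conditions.** We determine how much timescale separation least-norm selection tolerates (Theorem 5.5). For polynomially decaying anchors and $\tau_k=(\log k)^p$, the thresholds are $p=0$ and $p=1$.
- **Technique.** The proofs use a discrete three-timescale normal form with $C^1$ remainders, and a monotonicity inequality for the value of the doubly regularized game.

## 2 Related Work

*Local minimax.* The solution concept is due to Jin et al. (2020). Chae et al. (2024) and Kim & Kim (2024) study two-timescale extragradient when $\nabla^2_{yy}f$ is singular. Hu & Simchi-Levi (2026) converge to calm solutions with nonsingular full Hessian. The method of Chen et al. (2026) converges only to local minimax points, and attracts a neighborhood exactly when the point is an isolated stationary point. Mescheder et al. (2018) prove convergence to manifolds of GAN equilibria. Our question is which point of such a manifold is chosen.

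*Anchoring.* Least-norm selection for monotone problems goes back to Browder (1967) and Bruck (1974). Recent saddle-point versions include Battahi et al. (2024) and Li & Xiao (2026). Kannan & Shanbhag (2012) allow player-specific parameters subject to coordination conditions, and Abe et al. (2025) regularize only one player of a bilinear game. To our knowledge, neither the law above nor necessary and sufficient conditions on the imbalance between the players were known.

*Slow drift.* In minimization, noise drives iterates along a manifold of solutions (Katzenberger, 1991; Li et al., 2022). Closest to our work, Boursier et al. (2025) show that small weight decay produces Riemannian norm minimization. Our minimizer obeys their law, and the curvature term for the maximizer is the new effect. We borrow from this literature the idea of following a projection of the iterate onto the manifold.

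*Sensitivity analysis.* It is classical that second-order expansions of a perturbed program distinguish among nonunique multipliers (Bonnans & Shapiro, 2000). This is the static antecedent of our curvature term.

## 3 Preliminaries: Manifolds of Calm Local Minimax Points

Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$, and set
$$H=\nabla^2f=\begin{pmatrix}A&C\\C^\top&B\end{pmatrix},\qquad S=A-CB^\dagger C^\top,\qquad R=-B^\dagger C^\top .$$
A point $z^\star$ is *calm local minimax* if, for some $c>0$ and all small $\delta$,
$$f(x^\star,y)\le f(z^\star)\le\max_{\|y'-y^\star\|\le c\delta}f(x,y')\quad\text{whenever }\|x-x^\star\|,\|y-y^\star\|\le\delta .$$

**Assumption 3.1** (Equilibrium manifold). *The payoff is $C^\infty$. The sets $X\subset\mathbb R^{d_x}$ and $M\subset X\times\mathbb R^{d_y}$ are embedded submanifolds without boundary, and $F=0$ on $M$. The projection $M\to X$ is a submersion with fibers $\{\xi\}\times Y_\xi$. At each $q=(\xi,p)\in M$,*
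$$B\preceq0,\quad \ker B=T_pY_\xi,\qquad S\succeq0,\quad\ker S=T_\xi X .$$

These are the sign conditions used in [V], with every flat direction accounted for by nearby equilibria. The set $X$ may be a single point. Let $\Pi_x,\Pi_y$ be the orthogonal projections onto $\ker S$ and $\ker B$, and put
$$P_q(a,b)=(\Pi_xa,\;R\Pi_xa+\Pi_yb).$$

**Lemma 3.2** (Coordinates). *Under Assumption 3.1, every point of $M$ is calm local minimax. The map $P_q$ projects onto $T_qM$ along $\operatorname{range}S\times\operatorname{range}B$. A neighborhood of $M$ has smooth coordinates $(q,u,m)$ given by*
$$z=q+(u,\,R(q)u+m),\qquad q\in M,\quad u\in\operatorname{range}S(q),\quad m\in\operatorname{range}B(q). \tag{2}$$

The proof is in Appendix A.

## 4 Algorithm and Schedules

With $\Lambda_k=\operatorname{diag}(\tau_k^{-1}I,I)$ and $\Gamma_k=\operatorname{diag}(\gamma_kI,\beta_kI)$, VATT-EG is
$$\hat z_k=z_k-\eta_k\Lambda_kF(z_k)-\eta_k\Gamma_kz_k,\qquad z_{k+1}=T_k(z_k):=z_k-\eta_k\Lambda_kF(\hat z_k)-\eta_k\Gamma_kz_k .$$
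Throughout, $F$ is $L$-Lipschitz, all parameters are positive, $\tau_k\ge1$, and $\eta_k\max\{L,\gamma_k,\beta_k\}\le\frac14$. Then $T_k-I$ is $\frac58$-Lipschitz, so $T_k$ is a bi-Lipschitz bijection. Define
$$\varepsilon_k=1/\tau_k,\qquad\lambda_k=\tau_k\gamma_k,\qquad\sigma_k=(\lambda_k^2+\beta_k)^{1/2},\qquad h_k=\eta_k\sigma_k^2 .$$

**Assumption 4.1** (Schedules for the local theory).

1. *$\varepsilon_k\to0$, $\sigma_k^2=o(\varepsilon_k)$, and $\sum_kh_k=\infty$.*
2. *$\sigma_{k+1}/\sigma_k=1+o(\eta_k\varepsilon_k)$, and $\lambda_k^2/\sigma_k^2\to\theta\in[0,1]$.*
3. *If $\dim X>0$, then $\varepsilon_k=O(\sigma_k)$ and $\gamma_k/\sigma_k^2\to\mu>0$. If $\dim X=0$, we set $\mu=0$.*

**Assumption 4.2** (Schedules for the convex-concave theory). *The anchors are equal, $\gamma_k=\beta_k$. For large $k$, $\tau_k$ is nondecreasing and $\lambda_k$ is nonincreasing with limit zero. Moreover,*
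$$\sqrt{\tau_k}\,(\beta_k/\beta_{k+1}-1)=o(\eta_k\beta_k).$$

**Remarks.** (i) The constant from the introduction is $\kappa=\theta/(1-\theta)$. (ii) Schedule (1) satisfies Assumption 4.1 with $\kappa=\alpha_0\tau_0^2$ and $\mu=1-\theta$. Indeed, $\varepsilon_k\asymp\sigma_k\asymp k^{-1/4}$ and $h_k\asymp1/k$. (iii) If the stepsize in (1) is replaced by $\eta_0(k+1)^{-a}$ with $0<a<4/9$, both assumptions hold.

## 5 Main Results

**The hidden potential.** On $M$, define
$$\chi(\xi,p)=\xi^\top S(\xi,p)^\dagger\xi,\qquad W(\xi,p)=\tfrac{1-\theta}2\|p\|^2+\tfrac\theta2\chi(\xi,p),$$
and the tangent vector field $G(q)=-P_q(\mu\xi,\operatorname{grad}_{Y_\xi}W)$. Its flow is
$$\dot\xi=-\mu\Pi_x\xi,\qquad\dot p=R\dot\xi-\operatorname{grad}_{Y_\xi}W .$$
Thus $G(q)=0$ exactly when $\xi$ is critical for $\|\cdot\|^2$ on $X$ and $p$ is critical for $W(\xi,\cdot)$ on $Y_\xi$. We call such a point *selected* if both Hessians are positive definite. We call it a *strict saddle* if either Hessian has a negative eigenvalue.

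At step $k$, rescale the coordinates (2) by
$$v=u/\sigma_k+\sqrt\theta\,S^\dagger\xi,\qquad n=m/\sigma_k .$$
Assumptions 3.1 and 4.1 are in force through Theorem 5.3.

**Lemma 5.1** (Three-timescale normal form). *For $q$ in a compact subset of $M$, bounded $(v,n)$, and large $k$, one step takes the form*
$$\begin{aligned}q^+&=q+h_k\,[\,G(q)+E_k(q,v,n)+o(1)\,],\\ v^+&=v-\eta_k\varepsilon_k\,[\,Sv+(I-\Pi_x)C\hat n+o(1)\,],\\ n^+&=n+\eta_k\,[\,B\hat n+o(1)\,],\qquad\hat n=(I+\eta_kB)n.\end{aligned}\tag{3}$$
*The remainders tend to zero in $C^1$ as functions of $(q,v,n)$. The term $E_k$ is a polynomial of degree at most two in $(v,n)$ with no constant term. Its coefficients are bounded in $C^1$, uniformly in $k$.*

The proof is in Appendix B.

**Lemma 5.2** (Slow drift). *Let $\mathcal K\subset M$ be compact. Write $w=(u,m)$, and define $e_k$ by*
$$q_{k+1}=q_k+h_k(G(q_k)+e_k).\tag{4}$$

*(a) There are a norm $|\cdot|$ and $\delta>0$ such that, for large $k$, the conditions $q_k\in\mathcal K$ and $|w_k|\le\delta$ imply $|w_{k+1}|\le\delta$. If both conditions hold for all large $k$, then $v_k,n_k,e_k\to0$.*

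*(b) Fix $r,\zeta>0$. Suppose $|w_j|\le r\sigma_j$ at a sufficiently large time $j$. Then, for as long as $q_j,\dots,q_k\in\mathcal K$, we have $\|e_k\|\le\zeta+g_k$, where $g_k\ge0$ and $\sum_{i=j}^k h_ig_i\le\zeta$.*

The proof is in Appendix C.

**Theorem 5.3** (Selection by the hidden potential).

1. Possible limits. *No run converges to a point of $M$ at which $G\ne0$.*
2. Attraction. *Let $q^\star$ be selected, let $D$ be a compact subset of its basin under $G$, and let $r>0$. There is $k_0$ such that every run with $\operatorname{dist}(z_j,D)\le r\sigma_j$ for some $j\ge k_0$ converges to $q^\star$. In particular, $q^\star$ attracts a nonempty open set of initial points.*
3. Avoidance. *The initial points whose runs converge to a given strict saddle form a Lebesgue null set.*
4. Almost-sure selection. *Suppose $\|\cdot\|^2$ is Morse on $X$, and $W(\xi,\cdot)$ is Morse on $Y_\xi$ for each critical $\xi$. For almost every initial point, if the run is bounded and accumulates only on $M$, then it converges to a selected point. When $M$ is compact, every run that is within a fixed small distance of $M$ at a sufficiently late time is bounded and accumulates only on $M$.*

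**Proof idea.** The three rates in (3) satisfy $\eta_k\gg\eta_k\varepsilon_k\gg h_k$. First $n$ relaxes, then $v$, and finally $q$ follows $G$. Avoidance comes from an invariant cone for the difference of two runs. Details are in Appendix D.

**Convex-concave games.** We now drop Assumptions 3.1 and 4.1. Let $\mathcal C$ be the class of convex-concave games that have an $L$-Lipschitz gradient and a saddle point. Write $(\bar x,\bar y)$ for the least-norm saddle point, and $z_k^\circ$ for the unique saddle point of
$$f(x,y)+\tfrac{\lambda_k}2\|x\|^2-\tfrac{\beta_k}2\|y\|^2.\tag{5}$$

**Lemma 5.4** (Tracking). *Under Assumption 4.2, $\|z_k-z_k^\circ\|\to0$ for every $f\in\mathcal C$ and every initial point.*

**Theorem 5.5** (Sharp conditions for least-norm selection). *Under Assumption 4.2, the following hold from every initial point.*

1. The minimizer. *In every game of $\mathcal C$, $x_k\to\bar x$.*
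2. Convergence of the maximizer. *If $\tau_k$ is bounded, then $y_k\to\bar y$ in every game of $\mathcal C$. Otherwise, $y_k$ is unbounded in some game of $\mathcal C$ on $\mathbb R\times\mathbb R$.*
3. Recurrence of the maximizer. *If*
$$\sum_k\frac1{\tau_k}\Big(1-\frac{\lambda_{k+1}}{\lambda_k}\Big)=\infty,\tag{6}$$
*then $\bar y$ is an accumulation point of $y_k$ in every game of $\mathcal C$. Otherwise, $y_k\to\infty$ in some game of $\mathcal C$ on $\mathbb R\times\mathbb R$.*

**Proof idea.** Normalize the saddle value of $f$ to zero. The value of (5), divided by $\lambda_k$, is then bounded. Its increments are at least the terms of (6) times $\frac12(\|y_k^\circ\|^2-\|\bar y\|^2)$. Conversely, if the series converges, the dyadic scales of $\lambda_k$ can be used to place kinks of finite total size in a convex function. Each kink drives the maximizer farther out. Lemma 5.4 and the theorem are proved in Appendix E.

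## 6 Discussion and Extensions

**Schedules.** Take $\dim X=0$, $\eta_k\asymp\gamma_k=\beta_k\asymp k^{-1/2}$, and $\tau_k\asymp k^t$, all as exact power laws with $0<t<1/3$. Then $\theta=0$ for $t<1/4$ and $\theta=1$ for $t>1/4$. Schedule (1) lies on the boundary.

Without nondegeneracy, much less separation is tolerated. Take a constant stepsize, $\gamma_k=\beta_k=k^{-b}$ with $0<b<1$, and $\tau_k=(\log k)^p$ for large $k$. The series (6) behaves like $\sum1/(k\log^pk)$, so Theorem 5.5 gives:

| Separation | Guarantee in every game of $\mathcal C$ | Behavior in some game |
|---|---|---|
| $p=0$ | $y_k\to\bar y$ | |
| $0<p\le1$ | $y_k\to\bar y$ along a subsequence | $y_k$ is unbounded |
| $p>1$ | $x_k\to\bar x$ | $y_k\to\infty$ |

**When is the effect invisible?** The function $\chi$ is constant on each fiber if $f$ is quadratic, and it vanishes if $X=\{0\}$. Tests on quadratic games, or on games whose minimizer sits at the anchor, cannot reveal the curvature term.

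**Scope.** Both theorems concern exact gradients. Theorem 5.3 is local around $M$. It excludes flat directions of $B$ that couple to $x$ through $C$, as in $f=xy$. Theorem 5.5 allows those directions, but its tracking lemma does not cover the stepsize exponent $1/2$ in (1).

## 7 Worked Examples

Where needed, multiply the payoff by a smooth cutoff equal to one on a large ball, and restrict $M$ to the interior of that ball.

**A limit set by the tuning constants.** Let $f(x,y)=\frac12(1+y)(x-1)^2$ and $M=\{1\}\times(-1,\infty)$. Here $B=0$, $S=1+y$, and $\chi=1/(1+y)$. Under (1), the only zero of $G$ is selected, and it solves
$$2y(1+y)^2=\alpha_0\tau_0^2 .$$
For example, $\alpha_0\tau_0^2=8$ selects $(1,1)$.

The least-norm equilibrium $(1,0)$ is calm local minimax with $B\preceq0$ and $S\succ0$, yet no run converges to it. Hence the stability claim of [V, Theorem 5.5(1)] does not hold as stated. Our proofs use none of the results of [V].

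**A logistic discriminator.** Let a smooth family of distributions match the data at $x^\star$. Use the logistic GAN loss with logit $b^\top\psi_p$, where $y=(b,p)$ and $\psi_p$ is a bounded smooth feature vector containing a constant. Put $J_p=\partial_x\mathbb E_x\psi_p|_{x^\star}$ and $\Sigma_p=\mathbb E_{x^\star}\psi_p\psi_p^\top$. To second order in $(x-x^\star,b)$,
$$f=-2\log2-\tfrac12b^\top J_p(x-x^\star)-\tfrac14b^\top\Sigma_pb .$$
Where $\Sigma_p\succ0$ and $J_p$ is injective, the points $(x^\star,0,p)$ satisfy Assumption 3.1, and
$$\chi(p)=2\,x^{\star\top}(J_p^\top\Sigma_p^{-1}J_p)^{-1}x^\star .$$
This is twice the asymptotic variance, in the direction $x^\star$, of the optimally weighted moment estimator built from $\psi_p$ (Hansen, 1982). The generator's anchor therefore pushes the discriminator toward statistically informative features.

## A Geometry (Proof of Lemma 3.2)

Differentiating $\nabla f=0$ along $M$ gives $T_qM\subset\ker H$. Applied to vectors $(0,b)$ with $b\in\ker B$, this yields $C\ker B=0$. Hence $\operatorname{range}C^\top\subset\operatorname{range}B$, and for all $u,m$,
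$$H(u,Ru+m)=(Su+Cm,\;Bm).\tag{7}$$
A tangent vector $(a,b)$ therefore has $a\in\ker S$ and $b-Ra\in\ker B$. By dimension, these conditions characterize $T_qM$. Since $\operatorname{range}R\subset\operatorname{range}B$, the claim about $P_q$ follows.

The ranks of $B$ and $S$ are constant, so their ranges and pseudoinverses vary smoothly. The tubular neighborhood theorem, applied to the complement $\operatorname{range}S\times\operatorname{range}B$, gives (2). Note that $u$ is normal to $X$. Thus $\xi$ is the local nearest-point projection of $x$ onto $X$, and $(\xi,u)$ depends only on $x$.

The payoff is locally constant on $M$. Near $q^\star=(\xi^\star,p^\star)$, identity (7) gives
$$f(z)-f(q^\star)=\tfrac12u^\top Su+\tfrac12m^\top Bm+O(\|u\|^3+\|m\|^3).$$
If $x=\xi^\star$, then $u=0$, and the right side is nonpositive for small $m$. For general $x$, choose $q$ above $\xi$ using a smooth local section through $q^\star$, and take $m=0$. The right side is then nonnegative, and the response $y'=p+Ru$ satisfies $\|y'-p^\star\|=O(\|x-\xi^\star\|)$. ∎

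## B The Normal Form (Proof of Lemma 5.1)

We omit the index $k$. In this appendix, $\mathcal O(g_1,\dots,g_l)$ denotes a finite sum of the $g_i$ multiplied by smooth functions of $(q,u,m,\eta,\varepsilon,\lambda,\beta)$ on a compact set. The symbol $w$ stands for any component of $(u,m)$, and $w^2$ for any product of two components. Abbreviate
$$\mathcal E=\mathcal O(\varepsilon w,\;\varepsilon\lambda,\;w^2,\;\lambda w,\;\beta).$$

**One step.** Taylor's formula with integral remainder gives
$$\nabla f(q+d)=Hd+Q(d)+\mathcal O(d^3),\qquad Q(d)=\tfrac12D^3f(q)[d,d,\cdot\,].$$
By (7), the predictor satisfies $\hat z-q=\hat d+\mathcal E$, where $\hat d=(u,Ru+\hat m)$ and $\hat m=(I+\eta B)m$. The corrector increments are therefore
$$\Delta x=-\eta\varepsilon(Su+C\hat m+\lambda\xi+\mathcal E),\qquad\Delta y=\eta(B\hat m+\mathcal E).$$
Set $t=(\Pi_x\Delta x,\Pi_y\Delta y)$, so that $t=\eta\mathcal E$. Since $\Pi_yC^\top=0$ and $\Pi_yB=0$, the entire linear Taylor term disappears from $t_y$. Thus
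$$t_x=-\eta\varepsilon\Pi_x(C\hat m+\lambda\xi+\mathcal E),\qquad t_y=\eta\Pi_y\big(Q_y(\hat d)-\beta p+\mathcal O(w\mathcal E,\mathcal E^2)\big).\tag{8}$$

The point $z+\Delta z-t$ has the same base point $q$. Its other coordinates are
$$u'=u+(I-\Pi_x)\Delta x,\qquad m'=m+(I-\Pi_y)\Delta y-R(I-\Pi_x)\Delta x .$$
Adding $t$ changes $m'$ by $\mathcal O(t)$. It changes $u'$ only by $\mathcal O(u't_x,t_x^2)=\eta\varepsilon\mathcal E$, because $u$ depends only on $x$ and its derivative at $\xi$ annihilates $t_x$. The derivative of the base-point map at $q$ is $P_q$. Consequently,
$$\begin{aligned}q^+&=q+P_qt+\mathcal O(wt,\mathcal Et),\\u^+&=u-\eta\varepsilon\big(Su+(I-\Pi_x)(C\hat m+\lambda\xi)+\mathcal E\big),\\m^+&=m+\eta(B\hat m+\mathcal E).\end{aligned}\tag{9}$$
These formulas hold in a tube of fixed radius.

**The quadratic force is a gradient.** Put $d_0=(S^\dagger\xi,RS^\dagger\xi)$. By (7),
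$$Hd_0=((I-\Pi_x)\xi,\,0).$$
This vector is constant along the fiber, since $\ker S=T_\xi X$. Also $\chi=\langle Hd_0,d_0\rangle$. Differentiating along $b\in T_pY_\xi$ gives $H'd_0+Hd_0'=0$, and therefore
$$\chi'=\langle Hd_0,d_0'\rangle=-\langle d_0,H'd_0\rangle=-2\langle Q_y(d_0),b\rangle .$$
Hence
$$\Pi_yQ_y(d_0)=-\tfrac12\operatorname{grad}_{Y_\xi}\chi.\tag{10}$$

**Rescaling.** Substitute $u=\sigma(v-\sqrt\theta S^\dagger\xi)$ and $m=\sigma n$. Since $\lambda\le\sigma$ and $\beta\le\sigma^2$, the $C^1$ norm of $\mathcal E$ in $(q,v,n)$ is $O(\sigma(\varepsilon+\sigma))=o(\sigma)$. So (8) becomes
$$\frac{t_x}h=-\Pi_x\Big(\mu\xi+\frac\varepsilon\sigma C\hat n+o(1)\Big),\qquad\frac{t_y}h=\Pi_y\big(Q_y(\hat d/\sigma)-(1-\theta)p+o(1)\big).$$
If $\dim X=0$, then $t_x=0$ identically. Otherwise $\varepsilon/\sigma$ is bounded. Moreover,
$$\hat d/\sigma=-\sqrt\theta\,d_0+(v,Rv+\hat n).$$
Together with (9) and (10), this proves the first line of (3).

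In the second line of (9), the terms $-\sqrt\theta SS^\dagger\xi$ and $(\lambda/\sigma)(I-\Pi_x)\xi$ cancel up to $o(1)$ after division by $\sigma$. Replacing $\sigma_k$ by $\sigma_{k+1}$ costs $o(\eta\varepsilon)$ in $C^1$. Evaluating $S^\dagger\xi$ at $q^+$ instead of $q$ costs $O(h)=o(\eta\varepsilon)$ in $C^1$. This proves the other two lines. ∎

## C Relaxation to the Manifold (Proof of Lemma 5.2)

From here on, $c$ and $K$ denote positive constants that may change between displays.

**An elementary estimate.** Suppose $c\eta\le1$, $\varepsilon\le1$, and nonnegative numbers satisfy
$$\begin{aligned}a^+&\le(1-c\eta\varepsilon)a+\eta\varepsilon\,(Kb+\omega(a+b)+g),\\b^+&\le(1-c\eta)b+\eta\,(\omega(a+b)+g).\end{aligned}$$
Put $N=\max\{1,4K/c\}$ and $\ell=\max\{a,Nb\}$. If $\omega\le c/(8N)$, then
$$\ell^+\le(1-c\eta\varepsilon/4)\max\{\ell,\,4Ng/c\}.\tag{11}$$
Indeed, $a^+\le(1-c\eta\varepsilon/2)\ell+\eta\varepsilon g$ and $Nb^+\le(1-3c\eta/4)\ell+\eta Ng$.

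**Trapping.** For large $k$, the matrix $I-\eta\varepsilon S$ has norm at most $1-c\eta\varepsilon$ on $\operatorname{range}S$. Since $\eta L\le\frac14$, the matrix $I+\eta B+\eta^2B^2$ has norm at most $1-c\eta$ on $\operatorname{range}B$. Also
$$\|\mathcal E\|\le K\big((\varepsilon+\|w\|)\|w\|+\sigma\big).$$
Apply (11) to (9), with $|w|=\max\{\|u\|,N\|m\|\}$. For small $\delta$, large $k$, and $|w_k|\le\delta$,
$$|w_{k+1}|\le(1-c\eta_k\varepsilon_k)\max\{|w_k|,K\sigma_k\}.$$
This proves $|w_{k+1}|\le\delta$. By Assumption 4.1(2), it also gives
$$\frac{|w_{k+1}|}{\sigma_{k+1}}\le(1-\tfrac c2\eta_k\varepsilon_k)\max\Big\{\frac{|w_k|}{\sigma_k},K\Big\}.$$
Thus $(v_k,n_k)$ stays bounded while $q_k\in\mathcal K$. In part (b), the bound depends only on $r$ and $\mathcal K$.

**Decay.** Lemma 5.1 now applies. Use (11) on its last two lines, with $\ell_k=\max\{\|v_k\|,N\|n_k\|\}$. For every $\zeta'>0$ and all large $k$,
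$$(\ell_{k+1}-\zeta')_+\le(1-c\eta_k\varepsilon_k)(\ell_k-\zeta')_+ .$$
Since $\sum\eta_k\varepsilon_k=\infty$, we get $\ell_k\to0$. Part (a) follows from $\|e_k\|\le K\ell_k+o(1)$.

For (b), summing the last display gives $\sum_{k\ge j}\eta_k\varepsilon_k(\ell_k-\zeta')_+\le\ell_j/c$. Hence
$$\sum_{k\ge j}h_k(\ell_k-\zeta')_+\le\frac{\ell_j}c\,\sup_{k\ge j}\frac{\sigma_k^2}{\varepsilon_k},$$
which tends to zero as $j\to\infty$. Take $g_k=K(\ell_k-\zeta')_+$, with $\zeta'$ small and then $j$ large. ∎

## D Proof of Theorem 5.3

**Step 1: Possible limits.** If $z_k\to q^\star\in M$, Lemma 5.2(a) gives $q_{k+1}-q_k=h_k(G(q^\star)+o(1))$. Since $\sum h_k=\infty$, convergence forces $G(q^\star)=0$.

At a zero $q^\star$, we use the chart $s=P_{q^\star}(q-q^\star)$ and write $J=DG(q^\star)$. The tangent space of the fiber is invariant under $J$, which acts on it as $-\operatorname{Hess}W$. On the quotient, $J$ acts as $-\mu\operatorname{Hess}\frac12\|\xi\|^2$. So $J$ has real spectrum. All its eigenvalues are negative at a selected point, and at least one is positive at a strict saddle.

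**Step 2: Attraction.** In an adapted Euclidean norm, on a small ball $\|s\|\le\delta_1$, equation (4) gives
$$\|s_{k+1}\|\le(1-ch_k)\|s_k\|+Kh_k\|e_k\|.\tag{12}$$
The flow of $G$ carries a compact neighborhood of $D$ into $\|s\|\le\delta_1/4$ by some time $T$, and keeps it there. Let $\mathcal K$ be a compact neighborhood in $M$ of these trajectories and of the ball.

Apply Lemma 5.2(b). While $\sum_{i=j}^{k-1}h_i\le T+1$, the discrete Grönwall inequality bounds the distance from $q_k$ to the flow started at $q_j$ by $K_T(\zeta+\sup_{i\ge j}h_i)$. For small $\zeta$ and large $j$, the sequence therefore stays in $\mathcal K$ and reaches $\|s\|\le\delta_1/2$.

Decrease $\zeta$ so that $K\zeta<\min\{c,1\}\delta_1/2$. From then on, induction in (12) gives
$$\|s_k\|\le\delta_1/2+K\sum_ih_ig_i<\delta_1 .$$
The run never leaves the ball, so $e_k\to0$ and $w_k\to0$ by Lemma 5.2(a). Now (12) yields $z_k\to q^\star$. The open set of initial points is the preimage of the open ball of radius $\sigma_j$ around $q^\star$ under the homeomorphism $T_{j-1}\circ\dots\circ T_0$.

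**Step 3: Avoidance.** Choose $\nu>0$ outside the spectrum of $J$ and below its largest eigenvalue. Split the tangent space into the spectral subspaces above and below $\nu$. In adapted norms, for small $h$, their vectors satisfy
$$\|(I+hJ)s_>\|\ge(1+(\nu+c)h)\|s_>\|,\qquad\|(I+hJ)s_<\|\le(1+(\nu-c)h)\|s_<\| .$$

Let $Z_j$ be the closed set of states at time $j$ whose runs satisfy $\|(q_k-q^\star,v_k,n_k)\|\le\zeta$ for all $k\ge j$. By Lemma 5.2(a), every run converging to $q^\star$ lies in $Z_j$ for all large $j$. It suffices to show that $Z_j$ is null for small $\zeta$ and large $j$, because the maps $T_k$ are bi-Lipschitz.

Take two runs from $Z_j$, with differences $(\delta s,\delta v,\delta n)$. Let $\omega$ denote a quantity that can be made arbitrarily small by decreasing $\zeta$ and increasing $j$. Lemma 5.1 gives
$$\begin{aligned}\delta s^+&=(I+hJ)\delta s+h\,O(\omega\|\delta s\|+\|\delta v\|+\|\delta n\|),\\\delta v^+&=(I-\eta\varepsilon S)\delta v+\eta\varepsilon\,O(\omega\|\delta s\|+\omega\|\delta v\|+\|\delta n\|),\\\delta n^+&=(I+\eta B+\eta^2B^2)\delta n+\eta\omega\,O(\|\delta s\|+\|\delta v\|+\|\delta n\|).\end{aligned}$$
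Here $S$ and $B$ are evaluated on the first run. Each run satisfies $\Pi_xv=0$ and $\Pi_yn=0$ at its own base point. So the components of $\delta v$ and $\delta n$ in $\ker S$ and $\ker B$ are $O(\zeta\|\delta s\|)$. Squaring and using Young's inequality, we obtain
$$\begin{aligned}\|\delta v^+\|^2&\le(1-c\eta\varepsilon)\|\delta v\|^2+\eta\varepsilon\,(K\|\delta n\|^2+\omega\|\delta s\|^2),\\\|\delta n^+\|^2&\le(1-c\eta)\|\delta n\|^2+\eta\omega\,(\|\delta v\|^2+\|\delta s\|^2).\end{aligned}\tag{13}$$

Write $\varrho=\|\delta s_>\|$, and consider the cone
$$\|\delta s_<\|\le\varrho,\qquad\|\delta v\|\le a\varrho,\qquad\|\delta n\|\le a^2\varrho .$$
Choose $a$ small, and then $\omega$ much smaller than $a^4$. Inside the cone, the equation for $\delta s$ gives
$$\varrho^+\ge(1+\nu h)\varrho\ge\|\delta s_<^+\| .$$
From (13) we get $\|\delta v^+\|\le a\varrho$ and $\|\delta n^+\|\le a^2\varrho$. The cone is thus invariant, and any nonzero difference inside it grows without bound. Hence no two distinct points of $Z_j$ have their difference in the cone.

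Choose smooth frames for $\operatorname{range}S$ and $\operatorname{range}B$ near $q^\star$. Move $s$ along a fixed direction of the upper spectral subspace, keeping the frame coordinates of $(v,n)$ fixed. Between points of $Z_j$ on such a line, $\|\delta v\|+\|\delta n\|\le K\zeta\varrho\le a^2\varrho$. Each line therefore meets $Z_j$ at most once, and Fubini's theorem shows that $Z_j$ is null.

**Step 4: Almost-sure selection.** We use the following facts from Benaïm (1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4). Let a bounded sequence satisfy (4), with $G$ bounded and Lipschitz, $h_k\to0$, $\sum h_k=\infty$, and $e_k\to0$.

- Its limit set $\Omega$ is compact, connected, and invariant under the flow.
- Suppose a continuous function $V$ is constant along orbits in a compact invariant set $\Omega_0\subset\Omega$, and strictly decreases along the other orbits in $\Omega$. If $V(\Omega_0)$ has empty interior, then $\Omega=\Omega_0$.

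Consider a bounded run that accumulates only on $M$. Lemma 5.2(a) lets us apply these facts, after extending $G$ from a compact part of $M$. First take $V=\|\xi\|^2$. This shows that $\Omega$ lies over finitely many critical points, and hence over a single one, $\xi^\star$. Then take $V=W(\xi^\star,\cdot)$. This shows that $\Omega$ is a single zero of $G$. By the Morse hypothesis, there are countably many zeros, and each is selected or a strict saddle. Step 3 excludes the saddles.

If $M$ is compact, apply Lemma 5.2(a) with $\mathcal K=M$ to obtain the last assertion. ∎

## E Convex-Concave Games (Proofs of Lemma 5.4 and Theorem 5.5)

Shift the index so that the monotonicity in Assumption 4.2 holds from the start. Normalize the saddle value of $f$ to zero, and let $X^\star\times Y^\star$ be its saddle set. Note that $\beta_k/\lambda_k=\varepsilon_k$.

**Step 1: The regularized solutions.** Let $V_k$ be the value of (5). For all $x,y$,
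$$f(x_k^\circ,y)+\tfrac{\lambda_k}2\|x_k^\circ\|^2-\tfrac{\beta_k}2\|y\|^2\le V_k\le f(x,y_k^\circ)+\tfrac{\lambda_k}2\|x\|^2-\tfrac{\beta_k}2\|y_k^\circ\|^2.\tag{14}$$
Taking $(x,y)=(\bar x,\bar y)$ gives $V_k\to0$, $V_k\le\frac{\lambda_k}2\|\bar x\|^2$, and
$$\|x_k^\circ\|^2+\varepsilon_k\|y_k^\circ\|^2\le\|\bar x\|^2+\varepsilon_k\|\bar y\|^2.\tag{15}$$
By (14), accumulation points of $x_k^\circ$ lie in $X^\star$, and those of $y_k^\circ$ lie in $Y^\star$. In particular, $\liminf\|y_k^\circ\|\ge\|\bar y\|$. Then (15) gives $\limsup\|x_k^\circ\|\le\|\bar x\|$, so $x_k^\circ\to\bar x$. If $\tau_k$ is bounded, (15) also gives $y_k^\circ\to\bar y$.

**Step 2: Tracking.** We adapt the usual iterative regularization argument to the norms $\|z\|_k^2=\|x\|^2+\varepsilon_k\|y\|^2$. In this norm, $\Lambda_kF$ is monotone and $L$-Lipschitz. Omitting indices, put
$$d=z-z^\circ,\quad b=(1-\eta\beta)d,\quad g=\Lambda(F(z)-F(z^\circ)),\quad\hat g=\Lambda(F(\hat z)-F(z^\circ)).$$
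Since $\Lambda F(z^\circ)=-\beta z^\circ$, we have $\hat z-z^\circ=b-\eta g$ and $z^+-z^\circ=b-\eta\hat g$. Monotonicity gives $\langle\hat g,b-\eta g\rangle_k\ge0$. Therefore
$$\begin{aligned}\|z^+-z^\circ\|_k^2&\le\|b\|_k^2+\eta^2\|\hat g-g\|_k^2-\eta^2\|g\|_k^2\\&\le\|b\|_k^2+\tfrac1{16}\|\eta\beta d+\eta g\|_k^2-\eta^2\|g\|_k^2\le(1-\eta\beta)\|d\|_k^2 .\end{aligned}$$

Next let $D_k=\operatorname{diag}(\lambda_kI,\beta_kI)$, $\delta_k=\beta_k/\beta_{k+1}-1$, and $\Delta=z_{k+1}^\circ-z_k^\circ$. Monotonicity of $F$ gives
$$\langle D_{k+1}\Delta,\Delta\rangle\le\langle(D_k-D_{k+1})z_k^\circ,\Delta\rangle .$$
Since $0\preceq D_k-D_{k+1}\preceq\delta_kD_{k+1}$, inequality (15) yields $\|\Delta\|_{k+1}\le K\delta_k$.

The norms are nonincreasing in $k$, and $\tau_{k+1}/\tau_k\le1+\delta_k$. So $a_k=\sqrt{\tau_k}\,\|z_k-z_k^\circ\|_k$ satisfies, for large $k$,
$$a_{k+1}\le(1+\delta_k)\big[(1-\tfrac12\eta_k\beta_k)a_k+K\sqrt{\tau_k}\,\delta_k\big]\le(1-\tfrac14\eta_k\beta_k)a_k+o(\eta_k\beta_k).$$
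As $\beta_k\to0$, we have $\sum\delta_k=\infty$, and hence $\sum\eta_k\beta_k=\infty$. Thus $\|z_k-z_k^\circ\|\le a_k\to0$. This proves Lemma 5.4. It remains to prove the other claims of Theorem 5.5 for $z_k^\circ$.

**Step 3: A monotonicity inequality.** Set
$$U_k=\frac{V_k}{\lambda_k}=\max_y\min_x\Big\{\frac{f(x,y)}{\lambda_k}+\frac12\|x\|^2-\frac{\varepsilon_k}2\|y\|^2\Big\}.$$
Let $s=\lambda_{k+1}/\lambda_k$ and $y'=sy_k^\circ+(1-s)\bar y$. Concavity and $f(\cdot,\bar y)\ge0$ give $f(x,y')/\lambda_{k+1}\ge f(x,y_k^\circ)/\lambda_k$ for every $x$. Testing $U_{k+1}$ with $y'$ and using $\varepsilon_{k+1}\le\varepsilon_k$, we get
$$U_{k+1}-U_k\ge\frac{\varepsilon_k}2\big(\|y_k^\circ\|^2-\|y'\|^2\big)\ge\frac1{2\tau_k}\Big(1-\frac{\lambda_{k+1}}{\lambda_k}\Big)\big(\|y_k^\circ\|^2-\|\bar y\|^2\big).$$
Since $U_k\le\frac12\|\bar x\|^2$, condition (6) forces $\liminf\|y_k^\circ\|\le\|\bar y\|$. By Step 1, a subsequence converges to $\bar y$.

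**Step 4: Choosing the scales.** Suppose $\tau_k\to\infty$. This is automatic if (6) fails, because $\lambda_k\to0$ implies $\sum(1-\lambda_{k+1}/\lambda_k)=\infty$. Dividing $f,\lambda_k,\beta_k$ by $L$ leaves $z_k^\circ$ and (6) unchanged, so we may take $L=1$.

Let $k_0=0$, and let $k_{j+1}$ be the first index with $\lambda_k\le\lambda_{k_j}/2$. Using $\sum(1-s_i)\ge1-\prod s_i$ for $s_i\in[0,1]$, we get
$$\sum_{k_j\le k<k_{j+1}}\varepsilon_k\Big(1-\frac{\lambda_{k+1}}{\lambda_k}\Big)\ge\frac12\varepsilon_{k_{j+1}}.$$
Choose an infinite set $I$ of indices with $\sum_{j\in I}\varepsilon_{k_j}<\infty$. If (6) fails, the last display allows $I$ to contain every index, and we make that choice. Then choose $N_j\to\infty$ slowly enough that $\sum_{j\in I}N_j^2\varepsilon_{k_j}<\infty$. Define
$$s_j=\frac{\lambda_{k_j}}{8N_j},\qquad\ell_j=16N_j^2\varepsilon_{k_j},\qquad\psi(s)=\sum_{j\in I}\ell_j(s-s_j)_+,\qquad\varphi(t)=\max_{0\le s\le1}\{st-\psi(s)\}.$$
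The function $\varphi$ is convex and vanishes for $t\le0$. It is positive for $t>0$, since $\psi'(0+)=0$.

If $0<s\in\partial\varphi(t)$, then $s$ attains the maximum, so $t\ge\psi'(s-)=\sum_{s_i<s}\ell_i$. Thus $\varphi(t)\ge\sum_{s_i<s}\ell_is_i$. In particular, for $j\in I$,
$$s\in\partial\varphi(t),\ s>s_j\quad\Longrightarrow\quad\varphi(t)\ge\ell_js_j=2N_j\beta_{k_j}.\tag{16}$$

**Step 5: The escaping game.** Let
$$f(x,y)=\min_{x'\in\mathbb R}\max_{y'\ge0}\Big\{y'\varphi(1-x')+\tfrac12(x-x')^2-\tfrac12(y-y')^2\Big\}.$$
This is the Moreau–Yosida regularization of a closed convex-concave function (Attouch & Wets, 1983). It is convex-concave and continuously differentiable. Its saddle field is $F(z)=z-z'$, where $z'$ is the unique inner saddle point. The map $z\mapsto z'$ is the resolvent of a maximal monotone operator, so $F$ is $1$-Lipschitz. The inner optimality conditions are
$$x'-x\in y'\,\partial\varphi(1-x'),\qquad y'=\big(y+\varphi(1-x')\big)_+ .$$
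They show that $(1,0)$ is a zero of $F$ and that every zero has $x\ge1$. Hence $f\in\mathcal C$ and $(\bar x,\bar y)=(1,0)$.

At $z_k^\circ=(x,y)$, we have $z'=((1+\lambda_k)x,(1+\beta_k)y)$. Thus $y\ge0$, and
$$\lambda_kx\in y'\,\partial\varphi(1-x'),\qquad\beta_ky=\varphi(1-x').$$
Let $j\in I$ be large and $k_j\le k<k_{j+1}$. Then $x\ge\frac12$ by Step 1, while $\beta_k\le1$ and $\lambda_k>\lambda_{k_j}/2$. The first relation forces $y'>0$.

Suppose $y\le N_j$. Then the subgradient $s=\lambda_kx/y'$ exceeds $s_j$. By (16),
$$\beta_ky\ge2N_j\beta_{k_j}\ge2N_j\beta_k,$$
which is a contradiction. So $y_k^\circ>N_j$ throughout every sufficiently late block with $j\in I$.

Therefore $y_k^\circ$ is unbounded whenever $\tau_k$ is unbounded, and $y_k^\circ\to\infty$ whenever (6) fails. Lemma 5.4 transfers these conclusions, and those of Steps 1 and 3, to every run. ∎
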